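# Sequential Play Beats Simultaneous Play in Bandit Representation Learning with Separated Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear bandit tasks that share a representation can be played one after another or side by side, and the first protocol is usually considered harder. Qin et al. (2021) suggested that it can nevertheless give less regret. We prove this in the minimax sense, for unit-ball actions and a finite task set satisfying their separation and diversity conditions. Let $d$ be the dimension, and let each representation have rank at most $r$ and last for at least $D\ge 2r^2$ tasks. Suppose that the task set is known, that its size may be a large polynomial in $d$, and that tasks last $\tilde\Omega(d)$ rounds. Then the minimax regret per task is $r+rd/D$ for sequential play and $r+rd/\sqrt D$ for simultaneous play, up to factors polylogarithmic in the dimension, the horizon and the size of the task set. The ratio reaches $\sqrt d$. We also determine the rate for every intermediate number of concurrent tasks. For sufficiently many tasks of length $\tilde\Omega(d^2)$, the gap persists when the sequential learner knows neither the task set nor the switching times and the simultaneous learner knows both.

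## 1. Introduction and Problem Setup

A shared representation lets a learner reuse the exploration done in one task when solving another. How much it gains may depend on how the tasks are scheduled. A simultaneous learner has access to all tasks from the first round, whereas a sequential learner must finish each task before it meets the next. Accordingly, the sequential problem is commonly described as the more difficult one (Qin et al., 2022; Duong et al., 2024).

Qin et al. (2021) made an observation in the opposite direction. When the representation changes over time, their sequential algorithm can outperform a simultaneous algorithm that fits one subspace to all tasks. That comparison concerns two particular algorithms, and a better simultaneous learner could fit a separate subspace to each group of tasks. We ask whether sequential play has an advantage that no simultaneous learner can recover, and how large it can be.

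**Related Work** For $S$ tasks of $N$ rounds with a common representation, Yang et al. (2021) proved the lower bound $\Omega(Sr\sqrt N+d\sqrt{rSN})$. Yang et al. (2022) matched it up to logarithmic factors for simultaneous play of diverse tasks. The guarantees for sequential play are weaker, both with task diversity (Qin et al., 2021; 2022) and without it (Duong et al., 2024; 2026). These results therefore do not show that sequential play is ever better, and we know of no earlier separation of this kind for bandit representation learning. Appendix A gives the sources of the techniques we use.

**Problem Setup** We use the model of Qin et al. (2021) with the unit ball of $\mathbb R^d$ as action set. A sequence $\theta_1,\dots,\theta_S$ is fixed in advance from a task set $\mathcal T$, which has at most $K$ vectors with norms in $[1,2]$. Each task is played for $N$ rounds, and $T=SN$. Action $x$ in task $\theta$ gives reward $x^\top\theta+\eta$, with independent noise $\eta\sim\mathcal N(0,1)$. The best action is $g(\theta)=\theta/\|\theta\|$. The regret $R_T$ is the sum of $\|\theta\|-x^\top\theta$ over all $T$ actions.

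A learner of *width* $M\in\{1,\dots,S\}$ receives the tasks in consecutive batches of $M$, the last of which may be smaller. In each of the $N$ rounds of a batch, it takes one action in every task of that batch. Sequential play is $M=1$, and simultaneous play is $M=S$.

Throughout, $1\le r\le d$, $2r\le D\le S$, and $\kappa\in(0,1/2]$ is a constant.

**Assumption 1 (Non-Stationary Representation)** *The sequence consists of consecutive segments of at least $D$ tasks each. The tasks of segment $i$ span a subspace $V_i$ of dimension $r_i\le r$.*

**Assumption 2 (Separation and Diversity)**

1. *Distinct $\omega,\omega'\in\mathcal T$ satisfy $|g(\omega)^\top(\omega'-\omega)|\ge\kappa$.*
2. *Any $2r$ consecutive tasks of segment $i$ form a matrix whose $r_i$-th singular value is at least $1/2$.*
3. *Some unit vector of $V_{i+1}$ has distance at least $1/2$ from $V_i$.*

These are the assumptions of Qin et al. (2021) with the constants fixed. Their version of item 3 divides the distance by the square root of the codimension, and we require the largest order that this quantity can have. Only the lower bound involves item 3.

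A sequence satisfying both assumptions is *admissible*. The minimax regret with a known task set is

$$R_M^*=\sup_{\mathcal T}\ \inf_{\text{learners of width }M}\ \sup_{\text{admissible sequences}}\mathbb ER_T .$$

We write $\Lambda=\lceil\ln(dKT)\rceil$, and $P_U$ for the orthogonal projection onto $U$. The notation $\tilde\Theta$ hides powers of $\Lambda$. The positive constants $c,C,d_0$ depend only on $\kappa$ and may change from line to line.

**Contributions** Our first and main contribution is a lower bound for every width. It holds even if the learner knows the task set and the segment boundaries. Second, we match it with an algorithm that knows the task set but not the segment boundaries. For $d\ge d_0$, $K\ge2d^{10}$ and $N\ge Cd\Lambda$, the two results give

$$
\frac{R_M^*}{S}=\tilde\Theta\Big(\underbrace{r}_{\text{transfer}}+\underbrace{\frac dD\,h(\min\{M,D\})}_{\text{learning the representations}}\Big),
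\qquad
h(m)=\begin{cases}r,& m\le r,\\ m,& r\le m\le r^2,\\ r\sqrt m,& m\ge r^2.\end{cases}
\tag{1}
$$

Up to logarithmic factors, playing $r$ tasks at once is therefore free. The learning cost then grows linearly in the width up to $r^2$, and as its square root after that. Third, we show that the sequential rate in (1) can be attained, up to an additive cost of discovering $\mathcal T$, when the task set is unknown and task switches are unannounced. This gives a separation in the information model of Qin et al. (2021).

## 2. Sequential and Simultaneous Representation Learning

Our algorithms use two subroutines, one that proposes an identity for the current task and one that verifies it. Both work with a *dictionary* of vectors, which is $\mathcal T$ itself when the task set is known.

**Task Identification** Let $U$ be a subspace of dimension $p\ge1$ with orthonormal basis $B$. The routine $\mathrm{Probe}(U,n)$ plays $x_t=B\xi_t/\sqrt p$ for $t=1,\dots,n$, where the $\xi_t$ are independent and uniform on $\{\pm1\}^p$. From the rewards $y_t$ it computes

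$$z=\frac pn\sum_{t=1}^n y_tx_t .$$

The routine $\mathrm{Identify}(U)$ runs $\mathrm{Probe}(U,\lceil Cp\Lambda\rceil)$ and returns the dictionary entry nearest to $z$. If $U=\{0\}$, it returns an arbitrary entry.

**Task Verification** The routine $\mathrm{Check}(a)$ plays $g(a)$ for $b=\lceil C\Lambda\rceil$ rounds. It passes if the average reward is within $\kappa/2$ of $\|a\|$. This is the reward monitoring that Qin et al. (2021) use to detect task switches.

**The Concurrent Algorithm** A batch of $m$ tasks meets at most $k=\min\{m,2+\lfloor m/D\rfloor\}$ segments. A *candidate* assigns a subspace $U_s$ to each task $s$ of the batch. It must be piecewise constant with at most $k$ pieces, and each $U_s$ must be spanned by between one and $r$ elements of $\mathcal T$.

> **Algorithm 1** (one batch, $\mathcal T$ known)
>
> A task is *solved* once $\mathrm{Check}(a)$ passes on it, and it then plays $g(a)$ until the end. An unsolved task that finishes a step early waits by playing $0$.
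>
> 1. Let $U$ be the span of the vectors identified for the $2r$ tasks preceding the batch, or for all preceding tasks if there are fewer. On every task, run $\mathrm{Identify}(U)$ and check the result.
> 2. For $j=0,\dots,J=\lceil\log_2(d/r)\rceil$, with $n_j=2^jr\Lambda$:
>    - Run $\mathrm{Probe}(\mathbb R^d,n_j)$ twice on each unsolved task $s$, obtaining $z_s$ and $z_s'$.
>    - Choose a candidate that maximizes $\sum_{s\text{ unsolved}}z_s'^\top P_{U_s}z_s$.
>    - On each unsolved task, run $\mathrm{Identify}(U_s)$ and check the result.
> 3. On each remaining task, run $\mathrm{Identify}(\mathbb R^d)$ and commit to the result.

**Theorem 1 (Upper bound for every width)** *Suppose that $\mathcal T$ is known and $N\ge Cd\Lambda$. On every admissible sequence, Algorithm 1 satisfies*

$$\mathbb ER_T\le C\Lambda^2\,S\Big(r+\frac dD\,h(\min\{M,D\})\Big).$$

**Lower bound.** The dependence on the width cannot be improved.

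**Theorem 2 (Lower bound for every width)** *For every $d\ge d_0$ there is a task set $\mathcal T$ of $2d^{10}$ unit vectors with the following property. Let $N\ge d$. For every learner of width $M$, even one that is given $\mathcal T$ and the segment boundaries, some admissible sequence has*

$$\mathbb ER_T\ge \frac{c\,S}{\ln^2 d}\Big(r+\frac dD\,h(\min\{M,D\})\Big).$$

To see the mechanism, take $r=1$ and tasks $\pm v$ with independent signs. Until $v$ is found, an action has mean reward of size about $d^{-1/2}$. Because the sign is unknown, $n\le d$ rounds in one task give information of order $(n/d)^2$ about $v$. One task explored for $d$ rounds is thus worth as much as $M$ tasks explored for $d/\sqrt M$ rounds each. The first option costs regret $d$ and the second costs $d\sqrt M$. A concurrent learner cannot use the first option cheaply, since its other tasks incur regret while they wait.

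The proof lets every action depend on all earlier rewards, including those from other tasks in the same round. The gap is therefore not caused by delayed feedback.

**The Sequential Algorithm** Now let $M=1$, with $\mathcal T$ unknown and no switch announced. The learner knows $d,r,\kappa$, and needs $K$ and $T$ only up to constant factors. A *sweep* plays each standard basis vector once, giving the task vector plus standard Gaussian noise. Put $n_{\rm new}=\lceil Cd\Lambda\rceil$ and $n_*=n_{\rm new}+\lceil\sqrt{T/K}\rceil$. The learner keeps a dictionary and a list $\mathcal L$ of entries, both initially empty. Each entry has its own pool of stored sweeps.

> **Algorithm 2** (sequential, $\mathcal T$ unknown)
>
> *Recovery.* The algorithm starts at step 3. Later recoveries start at step 1.
>
> 1. Let $a=\mathrm{Identify}(\operatorname{span}\mathcal L)$. If $\mathrm{Check}(a)$ passes, commit to $a$.
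> 2. Otherwise let $a=\mathrm{Identify}(\mathbb R^d)$. If $\mathrm{Check}(a)$ passes, append $a$ to $\mathcal L$, empty $\mathcal L$ if it now has $2r$ members, and commit to $a$.
> 3. Otherwise add the average $a$ of $n_{\rm new}$ sweeps to the dictionary, with an empty pool, and commit to $a$.
>
> *Commitment to $a$.* While the pool of $a$ has fewer than $n_*$ sweeps, play one sweep followed by $\mathrm{Check}(a)$, and store the sweep if the check passes. Once the pool is full, repeat $\mathrm{Check}(\bar a)$, where $\bar a$ is the pool average. Any failed check starts a recovery.

**Theorem 3 (Unknown task set and unannounced switches)** *Suppose that Assumption 1 and item 1 of Assumption 2 hold, and that $N\ge Cd^2\Lambda$. Then Algorithm 2 satisfies*

$$\mathbb ER_T\le C\Lambda\Big(Sr+\frac{Srd}{D}+d\sqrt{KT}+\Lambda Kd^2\Big).$$

*If $S\ge Kd^2N$, this is at most $C\Lambda S(r+rd/D)$.*

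This does not contradict the $\Omega(Sr\sqrt N)$ bound of Yang et al. (2021), which allows tasks to be arbitrarily close to each other.

**Corollary 1 (The advantage of sequential play)** *Let $d\ge d_0$.*

1. *Let $r\le\sqrt d$, $D=d$, $K=2d^{10}$, $N=d^3$ and $S=2d^{15}$. Algorithm 2 has expected regret at most $CSr\ln d$ on every admissible sequence. Every simultaneous learner, even one given $\mathcal T$ and the segment boundaries, has expected regret at least $cSr\sqrt d/\ln^2d$ on some admissible sequence.*
2. *If $K\ge2d^{10}$ and $N\ge Cd\Lambda$, then $R_M^*\le C\Lambda^4\sqrt d\,R_1^*$ for every $M$.*

**Proof** For the first statement, apply Theorems 2 and 3 with $h(d)=r\sqrt d$. For the second, use Theorems 1 and 2 together with $h(\min\{M,D\})\le r\sqrt D$ and $1+d/\sqrt D\le2\sqrt d\,(1+d/D)$. ■

The large value of $S$ in the first statement serves only to pay for discovering $\mathcal T$. If $\mathcal T$ is known, (1) gives a ratio of $\tilde\Theta(\sqrt d)$ already at $S=D=d$, where the representation never changes.

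## 3. Conclusions and Future Work

Under the separation and diversity conditions of Qin et al. (2021), sequential play can beat every simultaneous learner by a factor of $\sqrt d$, up to logarithms. For a known task set of sufficiently large polynomial size, this is the largest possible factor, and (1) gives the cost of every degree of concurrency.

Three questions remain. Our upper bounds contain powers of $\ln K$, so they do not determine the rate for exponentially large task sets. We have not determined the simultaneous rate when $\mathcal T$ is unknown, which could be larger than (1). Finally, the search in Algorithm 1 takes time exponential in $r$, and we do not know whether this can be avoided.

# Appendix

## A. Extended Literature Review

Azar et al. (2013) study sequential transfer among finitely many bandit models. Chan et al. (2021) study parallel play of a single bandit problem, where all observations concern the same parameter. Our lower bound instead relies on each concurrent task having its own unknown coefficient in the representation.

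The lower bound uses the classical second-moment method for mixtures with random signs (Ingster and Suslina, 2003). Truncating the overlap between adaptive queries and a hidden vector appears in Simchowitz et al. (2018) and Kacham and Woodruff (2023), who bound the number of adaptive queries or rounds. We allow unrestricted adaptivity and limit the number of measurements per task. The martingale in Lemma 4 handles their arbitrary interleaving. Step 1 of Appendix E is a standard adaptive sensing argument, as in Arias-Castro et al. (2013).

In the upper bounds, estimating a subspace from products of two independent estimates of each task follows Kong et al. (2020). Trying the span of earlier tasks before learning from scratch follows Balcan et al. (2015), and Cao et al. (2022) analyze such a scheme by a volume argument.

## B. Instrumental Lemmas

**Lemma 1 (Concentration of probes)** *Let $z_1,\dots,z_m$ come from independent runs of $\mathrm{Probe}(U,n)$ on tasks $\theta_1,\dots,\theta_m$, where $\dim U=p$. Fix vectors $a_s$ of norm at most $A$. For $t>0$, with probability at least $1-2e^{-t}$,*

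$$\Big|\sum_{s=1}^m a_s^\top(z_s-P_U\theta_s)\Big|\le CA\sqrt p\,\Big(\sqrt{\frac{mt}{n}}+\frac tn\Big).$$

**Proof** For one measurement of task $s$, we have $\mathbb E[p\,yx]=P_U\theta_s$ and $p\,y\,a_s^\top x=\sqrt p\,y\,(B^\top a_s)^\top\xi$. The variables $y$ and $(B^\top a_s)^\top\xi$ have sub-Gaussian norms at most $C$ and $CA$. Hence $p\,y\,a_s^\top x$ has sub-exponential norm at most $CA\sqrt p$. Apply Bernstein's inequality to the $mn$ independent centered terms and divide by $n$ (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). ■

Put $\varepsilon=\kappa^2/100$. A dictionary is *accurate* if its entries are within $\varepsilon$ of distinct elements of $\mathcal T$.

**Lemma 2 (Identification and verification)** *Suppose that the task is $\theta\in\mathcal T$ throughout the call. Each of the following holds with probability at least $1-e^{-5\Lambda}$.*

1. *If the dictionary is accurate and has an entry $a$ with $\|a-\theta\|\le\varepsilon$ and $\operatorname{dist}(a,U)\le\kappa/4$, then $\mathrm{Identify}(U)$ returns $a$.*
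2. *If $\|a-\omega\|\le\varepsilon$ for some $\omega\in\mathcal T$, then $\mathrm{Check}(a)$ passes exactly when $\omega=\theta$.*

**Proof** Distinct tasks are at least $\kappa$ apart, so every other entry $a'$ has $\|a-a'\|\ge\kappa-2\varepsilon$. Let $u=(a-a')/\|a-a'\|$. By Lemma 1 and a union bound, with the stated probability $|u^\top(z-P_U\theta)|\le\varepsilon$ for all such $u$. Also $\|P_U\theta-a\|\le\varepsilon+\kappa/4$. Therefore

$$\frac{\|z-a'\|^2-\|z-a\|^2}{\|a-a'\|}=\|a-a'\|+2u^\top(z-a)\ge\frac\kappa2-6\varepsilon>0 .$$

For the second statement, $\|g(a)-g(\omega)\|\le2\varepsilon$. Thus $g(a)^\top\theta-\|a\|$ is within $5\varepsilon$ of $g(\omega)^\top(\theta-\omega)$. The latter is zero if $\omega=\theta$ and has magnitude at least $\kappa$ otherwise. With the stated probability the average noise has magnitude at most $\varepsilon$, and $6\varepsilon<\kappa/2$. ■

## C. Proof of Theorem 1

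We assume that all the high-probability events used below hold. There are $O(T)$ of them, each with conditional failure probability $O(e^{-5\Lambda})$. Since $R_T\le4T$, failures add $O(1)$ to the expected regret.

By Lemma 2, every task is identified correctly. The three steps take at most $Cd\Lambda\le N$ rounds, and a solved task incurs no further regret.

*One iteration.* Consider an iteration of step 2 with $n=n_j\in[r\Lambda,2d\Lambda]$, and condition on the past. All sums below are over unsolved tasks. There are at most $K^r$ subspaces in use and at most $(mK^r)^k\le e^{kr\Lambda}$ candidates.

Take a $1/2$-net, of size at most $5^r$, of the unit sphere of each subspace. Apply Lemma 1 to each task and each net vector with $t=10r\Lambda$. This gives, for all $s$ and all subspaces $U$ in use,

$$\|P_Uz_s\|\le A:=C\sqrt{rd\Lambda/n},\qquad A\ge2 .$$

For any candidate,

$$\sum_s z_s'^\top P_{U_s}z_s-\sum_s\|P_{U_s}\theta_s\|^2=\sum_s(P_{U_s}\theta_s)^\top(z_s-\theta_s)+\sum_s(P_{U_s}z_s)^\top(z_s'-\theta_s).$$

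Apply Lemma 1 with $t=10kr\Lambda$ to each sum on the right, conditioning on the $z_s$ for the second. Since $k\le m$ and $n\ge r\Lambda$, the right side has magnitude at most

$$CA\sqrt d\,\Big(\sqrt{\frac{mkr\Lambda}{n}}+\frac{kr\Lambda}{n}\Big)\le \Delta:=\frac{Crd\Lambda\sqrt{mk}}{n}$$

for all candidates at once.

The true subspaces form a candidate. Hence the maximizer satisfies $\sum_s\operatorname{dist}(\theta_s,U_s)^2\le2\Delta$. By Lemma 2, a task stays unsolved only if this distance exceeds $\kappa/4$. So at most $32\Delta/\kappa^2$ tasks stay unsolved.

*One batch.* Step 1 and iteration $0$ cost at most $Cmr\Lambda$. The stage following iteration $j$, which is step 3 if $j=J$, lasts at most $Cn_j$ rounds. It therefore costs at most $Crd\Lambda\sqrt{mk}$. These later stages also cost at most $Cmd\Lambda$ in total. Their combined cost is thus at most

$$C\Lambda^2d\min\{m,r\sqrt{mk}\}.\tag{C.1}$$

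*All batches.* Suppose $M\ge D$. There are at most $2S/M$ batches, and $k\le3M/D$. The sum of (C.1) is at most $C\Lambda^2d\,(S/D)\min\{D,r\sqrt D\}$.

Suppose $M<D$, so that $k\le2$. Consider a batch containing none of the first $2r$ tasks of any segment. It lies in the same segment as the $2r$ tasks before it, and these span the segment's subspace by diversity. Step 1 then solves the whole batch, and (C.1) is not incurred. Each of the at most $S/D$ segments accounts for at most $2+2r/M$ other batches, and

$$(2+2r/M)\min\{M,r\sqrt{2M}\}\le5h(M).$$

Adding the cost $CSr\Lambda$ of the initial stages proves the theorem in both cases. ■

## D. Supporting Results for the Lower Bound

Let $L=\ln d$.

**Lemma 3 (An incoherent library)** *There is an absolute constant $C_0\ge1$ such that, for every $d\ge2$, some set of $d^{10}$ indexed unit vectors in $\mathbb R^d$ has the following property. For $1\le j\le d$, any $j$ of them form a matrix whose singular values lie within $C_0\sqrt{jL/d}$ of $1$.*

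**Proof** Draw the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Theorem 4.6.1 of Vershynin (2018), the singular values of $j$ given vectors lie within $C(\sqrt j+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2}$. Take $t^2=13jL$. The probability that some subset fails is at most $\sum_{j\ge1}2d^{10j}d^{-13j}<1$. ■

Fix such a library, and let $\mathcal T$ consist of its vectors and their negatives. Define

$$\beta=2C_0\sqrt{L/d},\qquad q=\max\Big\{1,\Big\lfloor\frac{r}{200C_0^2L}\Big\rfloor\Big\}.$$

Then $cr/L\le q\le r$. For $d\ge d_0$ we also have $\beta\le1/2$ and $q\le d/(200C_0^2L)$. We say that an action $x$ *hits* $v$ if $|x^\top v|>\beta$. Lemma 3 has two consequences.

- **(P1)** Any collection of at most $2q$ library vectors has singular values in $[0.9,1.1]$. In particular, distinct library vectors have inner product at most $0.21$ in magnitude, so $\mathcal T$ satisfies item 1 of Assumption 2.
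- **(P2)** Every action hits fewer than $d$ library vectors. Otherwise some $d$ of them would form a matrix of squared norm greater than $d\beta^2=4C_0^2L\ge(1+C_0\sqrt L)^2$.

**Lemma 4 (Many short explorations find nothing)** *Let $p\le d$ and $m\le4d^2$. Let $u_1,\dots,u_p$ be independent, with $u_j$ uniform on a set $G_j$ of $d^9$ library vectors. Let each of $m$ tasks be $\pm u_j$, with an independent uniform sign and an independent uniform label $j$. A learner measures every task $n$ times, choosing the order and the actions adaptively. If*

$$n\beta^2\le\min\{1,p/\sqrt m\},$$

*then the probability that some action hits some $u_j$ is at most $6d^{-3/2}$.*

**Proof** We may assume that the learner is deterministic. Put $\lambda=n\beta^2\le1$, and note that $n\le d$.

*Clipping.* Let $\mu_v(x)$ be $x^\top v$ clipped to $[-\beta,\beta]$. In the *clipped experiment*, task $\pm v$ has mean reward $\pm\mu_v(x)$. Run both experiments with the same tasks and noise. Their actions agree up to and including the first one that hits some $u_j$. It therefore suffices to bound the probability of a hit in the clipped experiment.

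*Likelihoods.* Fix $j$ and condition on all $u_i$ with $i\ne j$. Let $\mathbb P_v$ be the law of the clipped transcript when $u_j=v$, and let $\mathbb P_0$ be this law with $u_j$ replaced by zero. Let $\mathbb P_\emptyset$ be the law when all rewards are pure noise.

For a list $H$ of at most $n$ action–reward pairs $(x,y)$ from one task, define

$$Z_v=\sum_{(x,y)\in H}\mu_v(x)y,\qquad Q_v=\sum_{(x,y)\in H}\mu_v(x)^2\le\lambda,\qquad \ell_v=e^{-Q_v/2}\cosh Z_v,$$

and

$$f_v=\frac1p\Big(\ell_v+\sum_{i\ne j}\ell_{u_i}\Big).$$

Here $\ell_0=1$. Let $H_s$ be the list of task $s$. Given the signs and labels, the likelihood ratio with respect to $\mathbb P_\emptyset$ is a product over measurements. The signs and labels are independent across tasks, so averaging over them gives $d\mathbb P_v/d\mathbb P_\emptyset=\prod_sf_v(H_s)$. Consequently,

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_v}{d\mathbb P_0}\Big)^2\Big]=\mathbb E_\emptyset\prod_{s=1}^m\frac{f_v(H_s)^2}{f_0(H_s)}.\tag{D.1}$$

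*A dominating martingale.* The factors in (D.1) are dependent because the learner is adaptive. We bound each of them by a martingale. Define

$$\Gamma=\tfrac12e^{-\lambda}+\tfrac12e^{\lambda-2Q_v}\cosh(2Z_v).$$

With $a=\lambda-Q_v\ge0$,

$$\Gamma-\ell_v^2=\tfrac12e^{-Q_v}\big[e^{-a}-1+(e^a-1)\cosh(2Z_v)\big]\ge0 .$$

We also have $f_0\ge e^{-\lambda/2}\ge1/2$ and $f_v-f_0=(\ell_v-1)/p$. Therefore

$$0\le\frac{f_v^2}{f_0}=2f_v-f_0+\frac{(f_v-f_0)^2}{f_0}\le\Phi:=2f_v-f_0+\frac2{p^2}(\Gamma-2\ell_v+1).$$

The function $\Phi$ is a fixed linear combination of terms $\exp(\gamma Z_u-\gamma^2Q_u/2)$ with $\gamma\in\{0,\pm1,\pm2\}$. Under $\mathbb P_\emptyset$, appending a measurement preserves the conditional mean of each such term, whichever action is chosen. Each measurement changes only one list. Hence $\prod_s\Phi(H_s)$ is a nonnegative martingale in the number of measurements, and (D.1) is at most its initial value:

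$$\Big(1+\frac{2(\cosh\lambda-1)}{p^2}\Big)^m\le\exp\Big(\frac{2m\lambda^2}{p^2}\Big)\le e^2.\tag{D.2}$$

*Counting hits.* Let $E_v$ be the event that some action hits $v$. By (P2), a transcript belongs to $E_v$ for at most $mnd\le4d^4$ library vectors $v$. The average of $\mathbb P_0(E_v)$ over $v\in G_j$ is thus at most $4d^{-5}$.

By Cauchy–Schwarz and (D.2), $\mathbb P_v(E_v)\le e\sqrt{\mathbb P_0(E_v)}$. Averaging over $v$ and using Jensen's inequality, $u_j$ is hit with probability at most $2e\,d^{-5/2}$. A union bound over $j\le p\le d$ completes the proof. ■

## E. Proof of Theorem 2

Let $R$ be the learner's largest expected regret over admissible sequences from $\mathcal T$, and put $\bar M=\min\{M,D\}$. We bound $R$ from below using three distributions on admissible sequences.

In each distribution, every segment uses $q$ library vectors $u_1,\dots,u_q$, and adjacent segments use disjoint sets. Each task is $\pm u_j$ for some label $j$, with an independent uniform sign. By (P1), such a sequence is admissible provided that the segments have length at least $D$ and every $2r$ consecutive tasks of a segment contain all $q$ labels. Indeed, the relevant singular value is then at least $0.9$, and each vector of a segment has distance at least $0.9$ from the preceding subspace.

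**Step 1: the cost of transfer.** Use one segment with fixed $u_1,\dots,u_q$. The even-numbered tasks cycle through the labels, which ensures admissibility. The odd-numbered tasks have independent uniform labels.

Consider an odd-numbered task $\theta$ and condition on all other tasks. For every action $x$,

$$\mathbb E_\theta[x^\top\theta]=0,\qquad \mathbb E_\theta[(x^\top\theta)^2]\le1.21/q .$$

Compare the history before round $t$ of this task with the history obtained when $\theta$ is replaced by zero. The Kullback–Leibler divergence of the latter law from the former, averaged over $\theta$, is at most $1.21(t-1)/(2q)$. Under the latter law, $x_t^\top\theta$ has mean zero. Since $|x_t^\top\theta|\le1$, Pinsker's inequality bounds the true expected reward by $1.1\sqrt{(t-1)/q}$.

This is at most $0.55$ for $t\le\lceil q/4\rceil$. Each odd-numbered task therefore costs at least $q/10$, and

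$$R\ge Sq/20.\tag{E.1}$$

If $\bar M>d^2$, then $dh(\bar M)/D\le rd/\sqrt{\bar M}\le r$, and (E.1) proves the theorem. From now on assume $\bar M\le d^2$.

**Step 2: the segments.** Use $\max\{1,\lfloor S/(2D)\rfloor\}\ge S/(4D)$ segments. Start segment $i$ at index $1+2(i-1)D$ if the batch containing that index has at least $\bar M$ tasks from that index onward. Otherwise start it at the beginning of the next batch.

Each start moves by less than $\bar M\le D$, so all segments have lengths in $[D,4D]$. Let $m_i$ be the number of tasks of segment $i$ in the first batch that it meets. Then

$$\bar M\le m_i\le\min\{M,4D\}\le4d^2 .$$

Choose $2q$ disjoint sets of $d^9$ library vectors. An odd segment draws one $u_j$ uniformly from each of the first $q$ sets, and an even segment does the same with the other $q$ sets. All draws are independent.

**Step 3: wide batches.** Suppose $\bar M\ge q$. Give the first $m_i$ tasks of segment $i$ independent uniform labels, conditioned on every $r$ consecutive ones containing all labels. The remaining tasks of the segment cycle through the labels. Any $2r$ consecutive tasks of the segment include $r$ consecutive tasks from one of these two parts, so the sequence is admissible.

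The conditioning event is certain if $q=1$. If $q\ge2$, it fails with probability at most $m_iqe^{-r/q}\le4d^3e^{-200L}\le1/2$. Conditioning thus at most doubles the probability of any event.

Fix segment $i$. Condition on the other segments, their noise, and the learner's randomness. Put

$$n=\big\lfloor\beta^{-2}\min\{1,q/\sqrt{m_i}\}\big\rfloor\le d\le N .$$

By the end of round $n$ of the segment's first batch, the learner has measured each of these $m_i$ tasks $n$ times. It has measured no other task of the segment. By Lemma 4 with $p=q$, the probability that one of these actions hits some $u_j$ is at most $12d^{-3/2}\le1/2$.

In the absence of a hit, each of the $m_in$ actions has regret at least $1-\beta\ge1/2$. The segment therefore costs at least $m_in/4$ in expectation. Summing over segments and using $\lfloor x\rfloor\ge x-1$ gives

$$R\ge\frac{S}{16D\beta^2}\min\{\bar M,q\sqrt{\bar M}\}-\frac S4.\tag{E.2}$$

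**Step 4: narrow batches.** Suppose $\bar M<q$. Since $D\ge2r>q$, this means $M<q$. Let all tasks of each segment cycle through the labels.

For $j\le q$, the $j$-th task of a segment is the first to use that segment's $u_j$. The next such task comes $q$ positions later and so lies in a later batch. Condition on all the other drawn vectors and apply Lemma 4 with $p=m=1$ and $n=\lfloor\beta^{-2}\rfloor$. As in Step 3, each of the first $q$ tasks costs at least $n/4$. Thus

$$R\ge\frac{Sq}{16D\beta^2}-\frac S4.\tag{E.3}$$

**Step 5: conclusion.** By (E.1), $S/4\le5R$. Together, (E.2) and (E.3) then give

$$6R\ge\frac{S}{16D\beta^2}\max\big\{q,\min\{\bar M,q\sqrt{\bar M}\}\big\}\ge\frac{S}{16D\beta^2}\cdot\frac qr\,h(\bar M).$$

Finally, $\beta^{-2}\ge cd/L$ and $q/r\ge c/L$. Combining the last display with (E.1) proves the theorem. ■

## F. Proof of Theorem 3

We assume that the conclusions of Lemma 2 hold for every call to which it applies. We also assume that the noise in each new entry and each full pool, which is an average of $n$ standard Gaussian vectors, has squared norm at most $Cd\Lambda/n$. Selection does not bias a pool, because the rewards of its sweeps are not used until it is full. The constant in $n_{\rm new}$ is chosen so that these norms are at most $\varepsilon$. As in Appendix C, failures add $O(1)$ to the expected regret.

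*Correctness.* We argue by induction over recoveries. Suppose that a recovery starts with an accurate dictionary and takes place within one task. If the task has an entry, step 1 or step 2 commits to it. Otherwise both checks fail and step 3 creates its entry. The dictionary therefore stays accurate and has at most $K$ entries.

During the commitment, checks pass until the task vector changes. The first check lying entirely after a change fails, unless an earlier check has already failed. So the next recovery starts after the change and within $2(d+b)$ rounds of it. A sweep that extends past the change is followed by a failed check and is not stored. Hence each pool contains only sweeps of its own task vector.

A recovery lasts at most $Cd^2\Lambda$ rounds. If the constant in the hypothesis on $N$ is large enough, the recovery and the first cycle of the following commitment end within the same task. This completes the induction, and shows that there are at most $S$ recoveries.

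*Number of full identifications.* By Lemma 2, each entry appended to $\mathcal L$ has distance greater than $\kappa/4$ from the span of the current list. If $W$ is the matrix of a full list of $2r$ entries, then

$$\det(W^\top W)>(\kappa/4)^{4r}.$$

Suppose that all these entries were appended during one segment. They are then within $\varepsilon$ of a subspace of dimension at most $r$, so the smallest $r$ eigenvalues of $W^\top W$ sum to at most $2r\varepsilon^2$. The entries have norm at most $3$, so the largest $r$ eigenvalues sum to at most $18r$. By the arithmetic–geometric mean inequality,

$$\det(W^\top W)\le(36\varepsilon^2)^r<(\kappa/4)^{4r},$$

a contradiction.

A segment boundary thus occurs between the first and last append of every full list. There are at most $S/D$ segments, so there are at most $2rS/D$ appends. Step 2 runs at most $2rS/D+K$ times, and step 3 runs at most $K$ times. All recoveries together cost at most

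$$C\Lambda\,(Sr+Srd/D+Kd^2).$$

*Commitments.* At most $Kn_*$ cycles store a sweep. A commitment has at most one cycle that discards a sweep, and in that case its first cycle stored one. All cycles containing sweeps therefore cost at most

$$8Kn_*(d+b)\le C\Lambda\big(\Lambda Kd^2+d\sqrt{KT}\big).$$

Once a pool is full, at most $2b$ rounds per task are spent committed to the wrong entry, at a total cost of at most $CS\Lambda$. In every other committed round, with current task $\omega$, the regret is

$$\|\omega\|-g(\bar a)^\top\omega=\tfrac12\|\omega\|\,\|g(\bar a)-g(\omega)\|^2\le2\|\bar a-\omega\|^2\le Cd\Lambda/n_* .$$

These rounds contribute at most $C\Lambda d\sqrt{KT}$. Adding the contributions proves the first bound.

If $S\ge Kd^2N$, then $d\sqrt{KT}\le S$ and $\Lambda Kd^2\le S$, which gives the second bound. ■
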